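\documentclass[10pt,aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\tilde{O}}

\begin{document}
\title{Quantum fast-forwarding of the non-equilibrium dynamics of classical ferromagnets from any initial configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a quantum computer can produce the state of a relaxing classical spin system at time $t$ in a time much shorter than $t$. We prove that it can for every ferromagnetic system of $N$ Ising spins, on any graph, in arbitrary local fields and at any positive temperature. From any initial configuration, the distribution of Glauber dynamics at time $t$ can be sampled with an expected number $\tO((N\Lambda)^{3/2}\sqrt t)$ of energy evaluations, where $e^{-\Lambda}$ is a lower bound on the thermal weights. No spectral gap, warm start or knowledge of the metastable states is assumed. For black-box ferromagnetic energies with many-body terms, the power of $t$ is optimal, and classical algorithms need a nearly linear number of evaluations. We embed the classical process in a dissipative quantum dynamics with a dark state, use the unitary freedom of its jump operators to make jumps rare, and traverse the intervals between jumps in square-root time. The method extends to frustrated systems under an explicit condition on the healing of single-spin perturbations.
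\end{abstract}
\maketitle

\emph{Introduction ---} Nucleation, ageing, hysteresis and the retrieval of a memory from a cue are all properties of the way a classical spin system approaches its thermal state. Following $N$ spins for a time $t$ takes about $Nt$ updates, and in the presence of barriers the times of interest are exponentially long. Quantum algorithms offer quadratic speedups for related \emph{equilibrium} tasks \cite{Szegedy,Richter}, typically given a warm start or an annealing path with a controlled gap \cite{Somma,Wocjan,LengJiangLin}. Transients are harder. The fast-forwarding algorithm of Apers and Sarlette \cite{Apers} applies the symmetrized propagator to a state vector at a cost of order $\sqrt t$ divided by the norm of the result. Starting from a single configuration, this norm is the square root of a return probability, which is usually exponentially small in $N$. Moreover, measuring the result does not sample the distribution at time $t$.

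A different route was opened by Fiorelli, Rotondo, Marcuzzi, Garrahan and Lesanovsky \cite{Fiorelli}, building on Refs.~\cite{Verstraete,Olmos}. They encode the thermal weights in the dark state of a dissipative quantum dynamics, and note that every jump may be followed by an arbitrary unitary. For mean-field Ising and Hopfield models, they find that this freedom can shorten the early stage of the relaxation but does not improve its asymptotic rate. This leaves open whether such a dynamics can give an acceleration that grows with the time scale of the classical process.

Here we show that it can. We choose the unitaries so that classical observables evolve exactly as under Glauber dynamics, while the quantum jumps become rare. A quantum computer then runs this dynamics at a cost given by the geometric mean of its duration and its number of jumps. For all ferromagnets, and from all initial configurations, we obtain a cost proportional to $\sqrt t$ with polynomial overhead. To our knowledge, no algorithm with polynomial overhead and a power of $t$ below one has been published for this task.

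Several ingredients have precedents. Temme and Wocjan \cite{Temme} turned couplings of Markov chains into channels that prepare the coherent stationary state in the classical coupling time, and our Lemma~\ref{lem:coupling} is a continuous-time form of their construction. Dark-state embeddings of diffusions appear in Ref.~\cite{LengDing}. Monotone couplings, and the relation between damage and magnetization, are classical \cite{Coniglio,Propp}. Theorem~\ref{thm:ff} is an open-system counterpart of a result of Lin and Lin \cite{LinLin} on classical algorithms whose queries are mostly predictable. General Lindbladian simulation is linear in $t$ \cite{Cleve,Borras}, although a single Hermitian jump operator allows a square root \cite{Shang}. The main new step is the control of the number of jumps far from equilibrium.

\emph{Dark-state embedding of a classical stochastic process ---} Let $z\in\{\pm1\}^N$ have energy $E(z)$ and thermal weight $\pi(z)\propto e^{-\beta E(z)}$, and write $\pi[f]$ for thermal averages. We fix a known integer $\Lambda\ge\ln(1/\min_z\pi(z))$. Let $z^{i,\nu}$ be $z$ with spin $i$ set to $\nu=\pm$, and let
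\[
p_i^\nu(z)=\frac{\pi(z^{i,\nu})}{\pi(z^{i,+})+\pi(z^{i,-})}.
\]
In Glauber dynamics $X_t$, each spin is redrawn from $p_i^\pm$ at unit rate. Its propagator is $P_t=e^{tQ}$.

A \emph{query} is a coherent evaluation of $\beta E(z)$ to the required precision. The notation $\tO$ hides powers of logarithms of the parameters and of the inverse error $1/\epsilon$. Our algorithms for spin systems use $\tO(N)$ further gates per query, so the query bounds also bound the running time.

All initial configurations can be driven by the same noise. Give each pair $(i,\nu)$ a Poisson clock of unit rate. When it rings, draw $U$ uniformly from $[0,1]$ and apply the map
\begin{equation}\label{eq:map}
f_{i,\nu,U}(z)=\begin{cases}z^{i,\nu}&\text{if }U<p_i^\nu(z),\\ z&\text{otherwise.}\end{cases}
\end{equation}
Let $F_t$ be the composition of these maps up to time $t$. Then $F_t(x)$ has law $P_t(x,\cdot)$.

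On the quantum side we regard functions of $z$ as diagonal operators, and write states as $\ket{\Psi_g}=\sum_zg(z)\sqrt{\pi(z)}\ket z$. The jump operators of Ref.~\cite{Fiorelli} are
\begin{equation}\label{eq:L}
L_i=\sqrt{p_i^-}\,\sigma_i^+\sigma_i^--\sqrt{p_i^+}\,\sigma_i^+ ,
\end{equation}
and they annihilate the dark state $\ket{\Psi_1}$. After a jump at site $i$ we apply a random unitary,
\begin{equation}\label{eq:u}
u_i=(p_i^+)^{\ii\omega}\sigma_i^x\quad\text{or}\quad u_i=(p_i^-)^{\ii\omega}.
\end{equation}
The two options are equally likely, and $\omega$ is a Cauchy variable with $\Ex\,e^{\ii\omega y}=e^{-|y|/2}$. The generator is
\begin{equation}\label{eq:lind}
\mathcal L\rho=\lambda\sum_j\Big(\Ex\,u_jA_j\rho A_j^\dagger u_j^\dagger-\tfrac12\{A_j^\dagger A_j,\rho\}\Big),
\end{equation}
with $A_j=L_j/\sqrt N$ and $\lambda=2N$.

\begin{lemma}\label{lem:coupling}
For every energy $E$ and every function $g$,
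\begin{equation}\label{eq:rep}
e^{t\mathcal L}\big(\ket{\Psi_g}\!\bra{\Psi_g}\big)=\Ex\ket{\Psi_{g\circ F_t}}\!\bra{\Psi_{g\circ F_t}} .
\end{equation}
In particular, the diagonal of any density matrix evolves by Glauber dynamics.
\end{lemma}

The random phases in Eq.~\eqref{eq:u} are invisible to classical observables. Their purpose is to make the coherences follow the coupling \eqref{eq:map}. All proofs are given in the Supplemental Material.

\emph{Fast-forwarding between jumps ---} A classical system in a metastable state keeps flipping its spins. Its quantum counterpart can become almost dark, so that nothing happens for a long time. Such intervals are cheap to simulate, for any dynamics of the form \eqref{eq:lind}.

\begin{theorem}\label{thm:ff}
In Eq.~\eqref{eq:lind}, let the $u_j$ be any random unitaries, and let $A=\sum_j\ket j\otimes A_j$ be a block of a given unitary circuit. Let $\lambda t\ge1$, and let $K_t$ be the number of jumps up to time $t$ from the state $\rho$. One copy of $\rho$ can be converted into $e^{t\mathcal L}\rho$, within trace distance $\epsilon$, with an expected number
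\[
\tO\Big(\sqrt{\lambda t\,(1+\Ex K_t)}\Big)
\]
of calls to the circuit, its inverse and the $u_j$. The algorithm need not know $\Ex K_t$.
\end{theorem}

The algorithm generates the quantum trajectory one jump at a time, and a waiting time $\tau$ costs $\tO(\sqrt{1+\lambda\tau})$. The bound is optimal up to logarithms. Note that the gain lies in how the dynamics is executed: the generator $\mathcal L$ itself relaxes no faster than $Q$.

\emph{Arbitrary initial configurations ---} It remains to count the jumps. Let $e=(e^-,e^+)=(z^{i,-},z^{i,+})$ run over the edges of the hypercube, with conductances $c_e=\pi(e^-)p_i^+=\pi(e^+)p_i^-$. We put
\begin{gather*}
\nabla_ef=f(e^+)-f(e^-),\qquad \bar f_e=\tfrac12[f(e^+)+f(e^-)],\\
\Dir(f,g)=-\pi[fQg]=\sum_ec_e\nabla_ef\,\nabla_eg,
\end{gather*}
and $\Dir(f)=\Dir(f,f)$. The \emph{healing time} $\zeta_e$ is the first time $r$ at which $F_r(e^+)=F_r(e^-)$. It is the lifetime of a single-spin perturbation, as studied in damage spreading \cite{Derrida}. If the initial configuration is drawn from $\pi$, then for every energy
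\begin{equation}\label{eq:eq}
\Ex K_t=4\sum_ec_e\,\Ex\min(\zeta_e,t).
\end{equation}
Jumps are thus rare when perturbations heal quickly on average.

Equation~\eqref{eq:eq} says little about a prescribed initial configuration, which may lie in a metastable state of exponentially small weight. We therefore need a local version. We say that $E$ \emph{heals with constant $\chi$ up to time $t$} if
\begin{equation}\label{eq:heal}
\sum_ec_e\bar h_e\,\Ex\min(\zeta_e,s)\le\chi\big[1+s\,\Dir(\sqrt h)\big]
\end{equation}
for all $s\le t$ and all $h\ge0$ with $\pi[h]=1$. The left side samples perturbations from the distribution $h\pi$. The last term is an allowance for distributions that are still relaxing, since $4\Dir(\sqrt h)$ is a lower bound on their rate of entropy production. The choice $\chi=Nt$ is always possible, but gives no speedup.

\begin{theorem}\label{thm:general}
Let $t\ge1$, and let $E$ be any energy that heals with a known constant $\chi\ge1$ up to time $t$. For every configuration $x$, a quantum algorithm samples $P_t(x,\cdot)$ within total variation distance $\epsilon$ with an expected number $\tO(\Lambda^{3/2}\sqrt{\chi Nt})$ of queries.
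\end{theorem}

The algorithm divides the evolution into windows of length at most $t/n$, with $n$ of order $\Lambda^2$. Each window has a budget of jumps. If the budget runs out, the spins are measured and the rest of the window is treated recursively. The total entropy production is at most $\Lambda$, and we deduce that on average only $O(\Lambda)$ windows exhaust their budget. Each recursive call is cheaper by a factor $\sqrt n$, so the costs form a convergent series. The algorithm never has to identify the metastable states or the transitions between them.

\emph{Ferromagnets ---} We call $E$ \emph{ferromagnetic} if each $p_i^+$ is a nondecreasing function of the other spins, or equivalently if $E$ is submodular. This includes
\begin{equation}\label{eq:ising}
E(z)=-\sum_{i<j}J_{ij}z_iz_j-\sum_ib_iz_i,\qquad J_{ij}\ge0,
\end{equation}
with fields $b_i$ of either sign. Our main result is the following.

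\begin{theorem}\label{thm:ferro}
Every ferromagnetic energy heals with constant $\chi=N^2$ at all times. Hence, for every $x$ and every $t\ge1$, the distribution $P_t(x,\cdot)$ can be sampled within total variation distance $\epsilon$ with an expected number
\[
\tO\big((N\Lambda)^{3/2}\sqrt t\,\big)
\]
of quantum queries. If all spins initially point up, then
\begin{equation}\label{eq:sumrule}
\Ex K_t=N-\Ex\sum_i(X_t)_i\le2N,
\end{equation}
and $\tO(N\sqrt t)$ expected queries suffice. The same query bound holds if all spins initially point down.
\end{theorem}

The constant $\chi$ depends neither on the temperature nor on the barriers. A perturbation that separates two metastable states can survive for an exponentially long time, but such perturbations are correspondingly rare. The reason is that the maps \eqref{eq:map} preserve the order of configurations. The size of a perturbation is then a difference of magnetizations, and its weighted time integral telescopes.

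Up to logarithms, the general bound improves on direct simulation once $t\gg N\Lambda^3$. It is therefore suited to activated dynamics, where an Arrhenius time $t=e^{\beta B}$ is reached at a cost $e^{\beta B/2}$ times a polynomial. In the query model, no classical shortcut can match this, and no quantum algorithm can improve the exponent.

\begin{theorem}\label{thm:lower}
For large even $k$, let $N=k^3$ and $t=k2^k$. There is a family of ferromagnetic energies, with many-body terms and $\Lambda=O(k^4)$, for which the following holds. Any algorithm that samples $X_t$ from the all-down configuration within total variation distance $1/4$, for every member of the family, makes on some member $\Omega(t/\log t)$ expected queries if it is classical, and $\Omega(\sqrt{t/\log t})$ if it is quantum.
\end{theorem}

In this family $N$ and $\Lambda$ are bounded by powers of $\log t$. The quantum query complexity is therefore $t^{1/2+o(1)}$, while the classical one is $t^{1+o(1)}$.

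\emph{Application to disordered magnets and neural networks ---} For the energy \eqref{eq:ising}, a query takes $\tO(N^2)$ gates. One may take $\Lambda=\lceil N+2\beta(\sum_{i<j}J_{ij}+\sum_i|b_i|)\rceil$. Theorem~\ref{thm:ferro} thus applies to the random-field Ising model on any graph. With fields of both signs, no efficient classical algorithm is known on general graphs even for the equilibrium problem \cite{Goldberg}. Reversing a fixed set of spins extends the theorem to all unfrustrated couplings, such as those of bipartite antiferromagnets in a field.

Because the initial configuration is arbitrary, the algorithm can be restarted from its own output. Consider a protocol with $\ell\le t$ stages of total duration $t$. Each stage has its own temperature and ferromagnetic energy, with a common bound $\Lambda$, and ends with an observation of all spins. By the Cauchy--Schwarz inequality, the joint outcome can be sampled with $\tO((N\Lambda)^{3/2}\sqrt{\ell t})$ expected queries. This covers two-time correlations after a quench, stepwise hysteresis loops, and annealing schedules that fall out of equilibrium.

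In an associative memory the initial configuration is the cue, and retrieval is a non-equilibrium problem. Theorem~\ref{thm:ferro} applies to networks with symmetric excitatory synapses and fixed thresholds, such as Willshaw networks \cite{Willshaw}, with any number of patterns. It also applies to Hopfield networks \cite{Hopfield} with two patterns and arbitrary symmetric dilution $d_{ij}\ge0$. Indeed, the substitution $z_i\to\xi_i^1z_i$ makes the couplings $d_{ij}(\xi_i^1\xi_j^1+\xi_i^2\xi_j^2)$ nonnegative. Hopfield networks with more patterns are in general frustrated. For them Eq.~\eqref{eq:eq} and Theorem~\ref{thm:general} remain valid, but we have not proved a useful bound on $\chi$.

\emph{Conclusions ---} The freedom to follow each jump by a unitary leads to a quadratic acceleration, in the evolution time, of the relaxation of any classical ferromagnet from any configuration. For other systems, the classical inequality \eqref{eq:heal} is a sufficient condition. It would be valuable to know in which parts of the phase diagrams of the Hopfield and Sherrington--Kirkpatrick models it holds with polynomial $\chi$. We have not optimized the overhead $(N\Lambda)^{3/2}$, and Eq.~\eqref{eq:sumrule} suggests that it can be reduced.

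\onecolumngrid
\section*{Supplemental material}

\section{Derivation of Eqs.~(\ref{eq:rep}) and (\ref{eq:eq}) of the main text}

\subsection{Proof of Lemma~\ref{lem:coupling}}

For an edge $e$ in direction $i$, Eq.~\eqref{eq:L} gives
\begin{equation}\label{s:L}
\bra{e^+}L_i\ket{\Psi_g}=\sqrt{c_e}\,\nabla_eg,\qquad \bra{e^-}L_i\ket{\Psi_g}=0 .
\end{equation}
Hence $H=\sum_iL_i^\dagger L_i$ represents the form $\Dir$, that is, $H\ket{\Psi_g}=-\ket{\Psi_{Qg}}$.

For $f=f_{i,\nu,U}$ define $C_f\ket{\Psi_g}=\ket{\Psi_{g\circ f}}$ and $M_f=C_f-1$. The maps \eqref{eq:map} generate Glauber dynamics, so $\sum_{i,\nu}\int_0^1M_f\,dU=-H$. It follows that
\begin{equation}\label{s:expand}
\sum_{i,\nu}\int_0^1\big(C_f\rho C_f^\dagger-\rho\big)\,dU=\sum_{i,\nu}\int_0^1M_f\rho M_f^\dagger\,dU-\{H,\rho\}.
\end{equation}
On an edge $e$ in direction $i$, the vector $M_f\ket{\Psi_g}$ vanishes at $e^{\nu}$. At $e^{-\nu}$ it equals $\nu\,\ind[U<p_i^\nu]\sqrt{\pi(e^{-\nu})}\,\nabla_eg$. Since $\pi(e^{-\nu})=c_e/p_i^\nu$, comparison with Eq.~\eqref{s:L} yields
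\[
M_f=\nu\,\frac{\ind[U<p_i^\nu]}{\sqrt{p_i^\nu}}\,(\sigma_i^x)^{(1+\nu)/2}L_i .
\]
For $p,p'\in(0,1]$ we have
\[
\int_0^1\frac{\ind[U<p]\,\ind[U<p']}{\sqrt{pp'}}\,dU=e^{-|\ln p-\ln p'|/2}=\Ex\,(p/p')^{\ii\omega}.
\]
Applying this to each matrix element gives $\sum_\nu\int_0^1M_f\rho M_f^\dagger\,dU=2\,\Ex\,u_iL_i\rho L_i^\dagger u_i^\dagger$. The right side of Eq.~\eqref{s:expand} is therefore $\mathcal L\rho$.

The left side shows that $e^{t\mathcal L}$ is the average of conjugation by a product of independent operators $C_f$, whose number is Poisson with mean $2Nt$. Reversing the order of independent, identically distributed maps does not change the law of their composition. This proves Eq.~\eqref{eq:rep}.

In the state \eqref{eq:rep}, a diagonal observable $w$ has expectation $\pi[w\,P_t|g|^2]=\pi[|g|^2P_tw]$, by reversibility. Every vector has the form $\ket{\Psi_g}$, so the diagonal of any state evolves by $P_t$. \qed

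\subsection{Counting jumps}

Let $\psi_r$ be the normalized, right-continuous quantum trajectory \cite{Breuer}. Between jumps it evolves by $e^{-rH}$, up to normalization. At rate $2\|L_i\psi\|^2$ it jumps to $u_iL_i\psi/\|L_i\psi\|$, with a fresh $u_i$. This is a Markov process whose average follows $\mathcal L$. By Lemma~\ref{lem:coupling}, for diagonal $w$ and $r\le r'$,
\begin{equation}\label{s:mart}
\Ex\big[\bra{\psi_{r'}}w\ket{\psi_{r'}}\,\big|\,\text{trajectory up to time }r\big]=\bra{\psi_r}P_{r'-r}w\ket{\psi_r}.
\end{equation}

For $w\ge0$, let $W_s(w)$ be the sum of $\bra{\psi_r}w\ket{\psi_r}$ over the jump times $r\le s$, so that $K_s=W_s(1)$. The mean rate at which $W_s(w)$ grows is linear in the density matrix. By Eqs.~\eqref{eq:u} and \eqref{s:L}, its value on $\ket{\Psi_g}\!\bra{\Psi_g}$ is $2\sum_ec_e\bar w_e|\nabla_eg|^2$. Let $\ind_x$ be the indicator of the configuration $x$, so that $\ket x=\ket{\Psi_{\ind_x}}/\sqrt{\pi(x)}$. For the trajectory started at $\ket x$, Eq.~\eqref{eq:rep} gives
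\begin{equation}\label{s:count}
\pi(x)\,\Ex_xW_s(w)=2\int_0^s\sum_ec_e\bar w_e\,\Ex\,|\nabla_e(\ind_x\circ F_r)|^2\,dr .
\end{equation}
Moreover,
\begin{equation}\label{s:two}
\sum_x|\nabla_e(\ind_x\circ F_r)|^2=2\cdot\ind[\zeta_e>r].
\end{equation}
Taking $w=1$ and summing over $x$ proves Eq.~\eqref{eq:eq}.

\section{Fast-forwarding between jumps}

We prove Theorem~\ref{thm:ff}, measuring time in units of $1/\lambda$. Three standard tools are needed \cite{Berry,Gilyen}. As usual, calls to a circuit may be controlled or inverted.
\begin{enumerate}
\item If $G$ is Hermitian and $G/2$ is a block of a circuit, then $e^{\ii yG}$ can be implemented to error $\delta$ with $O((1+|y|)\log[(2+|y|)/\delta])$ calls.
\item A combination $\sum_la_lU_l$ of unitaries with $\sum_l|a_l|\le1$ is a block of a circuit that applies $U_l$ once, controlled on $l$.
\item If $V$ is an isometry, $\alpha\ge1$ is known, and a block of a circuit is within $\delta$ of $V/\alpha$, then $O(\alpha)$ calls implement $V$ to error $O(\sqrt{\alpha\delta})$. This is robust oblivious amplitude amplification.
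\end{enumerate}

\subsection{The next jump}

Add a value $0$ to the index register, and put $G=\sum_j(\ket j\!\bra0\otimes A_j+\text{h.c.})$. Then $\|G\|\le1$, and $G/2$ is a block of a circuit with $O(1)$ calls. Introduce a clock register with states $\ket\tau$, $\tau\ge0$, and one further state $\ket\varnothing$. Define
\begin{equation}\label{s:V}
V_T=\ket\varnothing\otimes e^{-TG^2/2}+\int_0^Td\tau\,\ket\tau\otimes Ge^{-\tau G^2/2}.
\end{equation}
This is an isometry, because $e^{-TG^2}+\int_0^TG^2e^{-\tau G^2}d\tau=1$.

Apply $V_T$ to $\ket0\ket\psi$, and measure the clock and the index. The outcome $\varnothing$ leaves the unnormalized state $e^{-TA^\dagger A/2}\ket\psi$. The outcome $(\tau,j)$ leaves $A_je^{-\tau A^\dagger A/2}\ket\psi$, to which we apply $u_j$. This is exactly the quantum trajectory, stopped at its first jump or at time $T$. We call this operation a \emph{step}, and assign it the \emph{cost} $\sqrt{1+T}$.

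We claim that a step can be implemented to error $\delta$ with $\sqrt{1+T}\,\mathrm{polylog}[(2+T)/\delta]$ calls. As in Ref.~\cite{Chowdhury}, we use a standard Gaussian variable $Y$:
\[
e^{-\tau G^2/2}=\Ex\,e^{\ii\sqrt\tau YG},\qquad \sqrt\tau\,Ge^{-\tau G^2/2}=-\ii\,\Ex\,Ye^{\ii\sqrt\tau YG},\qquad \Ex|Y|<1 .
\]
Put $d(\tau)=\max(1,\sqrt\tau)$. Truncate $Y$ at a polylogarithmic value and round $\sqrt\tau Y$ to a fine binary grid. The controlled evolution is then a product of evolutions controlled by single bits. By tools 1 and 2, both $\frac12e^{-TG^2/2}$ and $\frac12d(\tau)Ge^{-\tau G^2/2}$ are, to the required precision, blocks of a circuit controlled on the clock, with the claimed number of calls. For $\tau<1$ we use the first identity and multiply by the block $G/2$.

Now prepare the clock in the state proportional to $\ket\varnothing+\int_0^Td(\tau)^{-1}\ket\tau\,d\tau$. The squared norm of this vector is at most $2+\ln(1+T)$. The resulting circuit has a block close to $V_T/\alpha$ with $\alpha=O(\sqrt{\log(2+T)})$, and tool 3 proves the claim.

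The clock needs only logarithmically many qubits. Making the integrand in Eq.~\eqref{s:V} constant on cells of width $\gamma$ changes $V_T$ by at most $\gamma\sqrt T$. Rounding $T$ to the grid changes it by $O(\sqrt\gamma)$. After a cell has been measured, the time is uniform within that cell, and its further digits are drawn when needed. The weights of the clock and Gaussian registers have efficiently computable partial sums, so these registers can be prepared with polylogarithmically many gates \cite{GroverRudolph}.

\subsection{A whole trajectory}

At the start and after each jump, perform steps with $T=1,2,4,\dots$ until the next jump occurs, shortening a step if it would pass the final time. A waiting period of length $\tau$ then costs $O(\sqrt{1+\tau})$. By the Cauchy--Schwarz inequality, $k$ waiting periods of total length at most $\lambda t$ cost
\begin{equation}\label{s:cost}
O\big(\sqrt{k(k+\lambda t)}\big)=O\big(k+\sqrt{k\lambda t}\big).
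\end{equation}
Take $k=K_t+1$, and use $\Ex K_t\le\lambda t$ together with Jensen's inequality. The expected cost is $O(\sqrt{\lambda t(1+\Ex K_t)})$.

Errors are handled as follows, here and in the next section. Suppose that an algorithm with exact steps has expected cost $C\le C_*$, where $C_*\ge1$ is known. In the present case $C_*=O(\lambda t)$. Abort the algorithm before its cost exceeds $B=2C_*/\epsilon$, which happens with probability at most $\epsilon/2$. There are then at most $B$ steps, and we implement each to diamond-norm error $\epsilon/(2B^2)$. The joint state of the output and the classical record changes by at most $\epsilon/(2B)$. The total error is thus at most $\epsilon$, and the expected cost is at most $C+1$. This proves Theorem~\ref{thm:ff}. \qed

For spin systems, $L_i$ is a rotation of spin $i$ by an angle determined by $p_i^\pm$, followed by projection onto spin up. Hence $A=N^{-1/2}\sum_i\ket i\otimes L_i$ is a block of a circuit with $O(1)$ queries and $\tO(N)$ gates. The unitaries \eqref{eq:u} have the same cost, after discarding the event $|\omega|>1/\delta$, which has probability $O(\delta)$.

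\subsection{Optimality}

Let $y\in\{0,1\}^M$ be an unknown string of weight $K$ or $K-1$, with $1\le K\le M/2$. On $M$ spins that initially point down, take $A_j=y_j\sigma_j^+/\sqrt M$ and $u_j=1$. At most $K$ jumps occur. At $\lambda t=M\ln(10K)$, a measurement reveals $y$ with probability at least $0.9$. Determining the weight takes $\Omega(\sqrt{MK})$ queries \cite{Nayak}, which matches Theorem~\ref{thm:ff} up to logarithms.

\section{Arbitrary initial configurations}

We prove Theorem~\ref{thm:general}. In the two lemmas below, the initial configuration has law $h\pi$, and $\eta=s\,\Dir(\sqrt h)$.

\subsection{A single window}

The first lemma is purely classical. Its proof uses the truncation argument familiar from capacitary inequalities.

\begin{lemma}\label{lem:drop}
The probability that $h(X_r)<h(X_0)/4$ for some $r\le s$ is at most $17\eta$.
\end{lemma}

\begin{proof}
Put $\phi=\sqrt h$. For $a>0$, let $\Omega_a^+=\{\phi\ge a\}$ and $\Omega_a^-=\{\phi\le2a/3\}$. Let $q_a$ be the probability that the \emph{stationary} chain starts in $\Omega_a^+$ and visits $\Omega_a^-$ by time $s$.

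The probability to be bounded is the stationary expectation of $\phi(X_0)^2\,\ind[\min_{r\le s}\phi(X_r)<\phi(X_0)/2]$. Insert the identity $\phi^2=\frac{32}7\int_{3\phi/4}^\phi a\,da$. For $a$ in this range we have $\phi\ge a$ and $\phi/2\le2a/3$. The expectation is therefore at most $\frac{32}7\int_0^\infty aq_a\,da$.

On the event defining $q_a$, the chain leaves $\Omega_a^+$ at some time before $s$, and then reaches $\Omega_a^-$ without returning. The stationary rate of such departures is the capacity between the two sets. By the Dirichlet principle \cite{Bovier}, this capacity is the minimum of $\Dir(f)$ over functions equal to $1$ on $\Omega_a^+$ and to $0$ on $\Omega_a^-$. Let $\phi_a=\min(a,\max(\phi,2a/3))$. The choice $f=3\phi_a/a-2$ gives $q_a\le9s\,\Dir(\phi_a)/a^2$.

On an edge where $\phi$ takes the values $b\le b'$,
\[
\int_0^\infty(\nabla_e\phi_a)^2\,\frac{da}a\le(b'-b)\int_b^{b'}dy\int_y^{3y/2}\frac{da}a=(\nabla_e\phi)^2\ln\tfrac32 .
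\]
Summing over edges, the probability is at most $\frac{288}7\ln(\frac32)\,\eta\le17\eta$.
\end{proof}

\begin{lemma}\label{lem:window}
If Eq.~\eqref{eq:heal} holds for $h$ and $s$, then for every $\kappa>0$
\[
\Prob(K_s\ge\kappa)\le34\eta+\frac{32\chi(1+\eta)}\kappa .
\]
\end{lemma}

\begin{proof}
Fix the initial configuration $x$. Let $B_x=\{z:h(z)<h(x)/4\}$, and let $w_x$ be the indicator of its complement. Let $\varphi_r^x(z)$ be the probability that the classical chain started at $z$ visits $B_x$ within a time $s-r$. Then $\varphi^x_r\ge1-w_x$, and $P_{r'-r}\varphi_{r'}^x\le\varphi_r^x$ for $r\le r'\le s$.

By Eq.~\eqref{s:mart}, $\bra{\psi_r}\varphi_r^x\ket{\psi_r}$ is a nonnegative right-continuous supermartingale. By Doob's maximal inequality, it reaches $1/2$ with probability at most $2\varphi_0^x(x)$. If it does not, every jump contributes at least $1/2$ to $W_s(w_x)$. Hence
\begin{equation}\label{s:split}
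\Prob_x(K_s\ge\kappa)\le2\varphi_0^x(x)+\frac2\kappa\,\Ex_xW_s(w_x).
\end{equation}

Now average over $x$ with weights $h(x)\pi(x)$. By Lemma~\ref{lem:drop}, the first term contributes at most $34\eta$. For the second, note that $h(x)w_x(z)\le4h(z)$ for all $x$ and $z$. This moves the weight from the initial configuration to the location of the jump. Equations~\eqref{s:count}, \eqref{s:two} and \eqref{eq:heal} then give
\[
\sum_xh(x)\pi(x)\,\Ex_xW_s(w_x)\le16\int_0^s\sum_ec_e\bar h_e\,\Prob(\zeta_e>r)\,dr\le16\chi(1+\eta). \qedhere
\]
\end{proof}

\subsection{The recursive algorithm}

Round $\chi$ up to an integer, and set
\[
n=(24\Lambda)^2,\qquad\kappa=10^4\Lambda\chi .
\]
The procedure $\textsc{Evolve}(x,t)$ is defined as follows.
\begin{enumerate}
\item If $Nt\le n\kappa$, simulate Glauber dynamics classically, at unit cost per update, and return the result.
\item Otherwise put $s=t/n$ and draw $r_0$ uniformly from $[0,s]$. Cut $[0,t]$ at the points $r_0,r_0+s,\dots,r_0+(n-1)s$. This gives windows numbered $0,\dots,n$, each of length at most $s$.
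\item Process the windows in order. In each, run the quantum trajectory from the current configuration until the window ends or the $\kappa$-th jump has occurred. Then measure all spins, and call the outcome $y'$. If a time $s'>0$ remains in the window, we say that it \emph{overflows}, and replace $y'$ by $\textsc{Evolve}(y',s')$. The result is the new current configuration.
\item Return the current configuration.
\end{enumerate}
The recursion has finite depth, since $s'\le t/n$.

\emph{Correctness.} We show by induction on the depth that, with exact steps, the output has law $P_t(x,\cdot)$. Consider a window of length $s_1$ that starts at $y$, and let $\varrho\le s_1$ be the time at which its trajectory is stopped. By Eq.~\eqref{s:mart}, $\bra{\psi_r}P_{s_1-r}w\ket{\psi_r}$ is a bounded martingale for any function $w$. Optional stopping gives
\[
\Ex\bra{\psi_\varrho}P_{s_1-\varrho}w\ket{\psi_\varrho}=P_{s_1}w(y).
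\]
By the induction hypothesis, the left side is the expectation of $w$ at the end of the window. Each window therefore applies the kernel $P_{s_1}$, conditionally on $r_0$ and on all earlier outcomes.

\emph{Number of overflows.} Let $h_r\pi=P_r(x,\cdot)$. Since $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$,
\[
-\frac d{dr}\pi[h_r\ln h_r]=\Dir(h_r,\ln h_r)\ge4\,\Dir(\sqrt{h_r}).
\]
The relative entropy $\pi[h_r\ln h_r]$ is nonnegative and starts at $\ln(1/\pi(x))\le\Lambda$. Hence $\int_0^\infty\Dir(\sqrt{h_r})\,dr\le\Lambda/4$.

Window $j\ge1$ begins at a time that is uniform in $[(j-1)s,js]$. Its initial configuration therefore has law $v_j\pi$, where $v_j=s^{-1}\int_{(j-1)s}^{js}h_r\,dr$. The function $(\sqrt a-\sqrt b)^2$ is jointly convex, so the numbers $\eta_j=s\,\Dir(\sqrt{v_j})$ satisfy $\sum_j\eta_j\le\Lambda/4$.

Given its initial configuration, a window is no more likely to overflow than one of full length $s$. We count window $0$ as an overflow and apply Lemma~\ref{lem:window} to the others. The expected number of overflows is at most
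\begin{equation}\label{s:over}
1+\frac{34\Lambda}4+\frac{32\chi(n+\Lambda/4)}\kappa\le12\Lambda=\frac{\sqrt n}2 .
\end{equation}

\emph{Cost.} In the recursive case $Ns>\kappa$. A window contains at most $\kappa$ waiting periods, and $\lambda=2N$. By Eq.~\eqref{s:cost}, its trajectory costs at most $c\sqrt{\kappa Ns}$, for an absolute constant $c\ge1$. The $n+1$ trajectories together cost at most $2c\sqrt{n\kappa Nt}$.

We claim that, for all $x$, the expected cost of $\textsc{Evolve}(x,t)$ is at most $4c\sqrt{n\kappa Nt}$. In the classical case it is $Nt\le\sqrt{n\kappa Nt}$. Otherwise, by induction and Eq.~\eqref{s:over}, it is at most
\[
2c\sqrt{n\kappa Nt}+\frac{\sqrt n}2\cdot4c\sqrt{n\kappa Nt/n}=4c\sqrt{n\kappa Nt}.
\]
Since $n\kappa=O(\Lambda^3\chi)$, this is $O(\Lambda^{3/2}\sqrt{\chi Nt})$. Implementing the steps to finite precision, as in the previous section, completes the proof of Theorem~\ref{thm:general}. \qed

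\section{Ferromagnets}

We prove Theorem~\ref{thm:ferro}. Order configurations coordinatewise, and let $m(z)=\frac12\sum_iz_i$. Then $|m|\le N/2$ and $\nabla_em=1$.

\subsection{The healing inequality}

Since $p_i^+$ is nondecreasing and $p_i^-$ is nonincreasing, each map \eqref{eq:map} preserves the order. Thus $F_r(e^+)\ge F_r(e^-)$, and their values of $m$ differ by at least $1$ unless they coincide. Writing $m_r=P_rm$, we obtain $\Prob(\zeta_e>r)\le\nabla_em_r$.

Fix $h$ and $s$, let $\eta=s\,\Dir(\sqrt h)$, and define
\[
I=\int_0^s\sum_ec_e\bar h_e\,\nabla_em_r\,dr,\qquad J=\int_0^s\sum_ec_e\bar h_e\,(\nabla_em_r)^2\,dr .
\]
The left side of Eq.~\eqref{eq:heal} is at most $I$, so it suffices to show that $I\le N^2(1+\eta)$.

Let $v_r$ be any functions with $|v_r|\le N/2$. We use the product rule $\nabla_e(hv)=\bar h_e\nabla_ev+\bar v_e\nabla_eh$ and the bound $|\nabla_eh|\le2\bar h_e^{1/2}|\nabla_e\sqrt h|$. Together with the Cauchy--Schwarz inequality, they give
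\begin{equation}\label{s:parts}
\int_0^s\sum_ec_e\bar h_e\,\nabla_ev_r\,\nabla_em_r\,dr\le\int_0^s\Dir(hv_r,m_r)\,dr+N\sqrt{\eta J}
\le-\int_0^s\pi[hv_r\,\partial_rm_r]\,dr+\frac{N^2\eta}2+\frac J2 .
\end{equation}
With $v_r=m_r$, the left side is $J$, and the first term on the right is $\frac12\pi[h(m^2-m_s^2)]\le N^2/8$. Hence $J\le N^2/4+N^2\eta$.

With $v_r=m$, the left side is $I$, and the first term on the right is $\pi[hm(m-m_s)]\le N^2/2$. Hence
\[
I\le\frac{N^2}2+\frac{N^2\eta}2+\frac J2\le\frac58N^2+N^2\eta .
\]
This proves Eq.~\eqref{eq:heal} with $\chi=N^2$. Theorem~\ref{thm:general} then gives the query bound for arbitrary $x$.

\subsection{Polarized initial state}

Let $x$ be the all-up configuration. Then $\ind_x\circ F_r$ is nondecreasing and takes values in $\{0,1\}$. Therefore $\Ex|\nabla_e(\ind_x\circ F_r)|^2=\nabla_eP_r\ind_x$. By Eq.~\eqref{s:count} and reversibility,
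\[
\Ex_xK_t=\frac2{\pi(x)}\int_0^t\Dir(P_r\ind_x,m)\,dr=-2\int_0^t\partial_rm_r(x)\,dr=2[m(x)-m_t(x)].
\]
This is Eq.~\eqref{eq:sumrule}. Theorem~\ref{thm:ff} with $\lambda=2N$ gives $\tO(N\sqrt t)$ queries. Reversing all spins preserves the class of ferromagnetic energies, which settles the all-down case. \qed

\section{Lower bounds}

We prove Theorem~\ref{thm:lower}. Identify a configuration with its set $S$ of up spins, and put $a=N/2+2k^2$. For a set $R$ of $k$ sites, define
\[
\beta E_R(S)=-2k\,\max\{|S|-a,\ \ind[R\subseteq S]\}.
\]
This way of hiding a set in a submodular function is due to Svitkina and Fleischer \cite{Svitkina}. The maximum equals $|S|-\mathrm{rk}(S)$, where $\mathrm{rk}(S)=\min\{a,|S|-\ind[R\subseteq S]\}$. This is the rank function of the matroid with the single circuit $R$, truncated at rank $a$. Rank functions are submodular, so $E_R$ is ferromagnetic. Its values lie in an interval of length at most $2kN/\beta$, so $\Lambda=O(k^4)$. We call $S$ \emph{marked} if $R\subseteq S$ and $|S|\le a$.

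\subsection{The dynamics reaches a marked set}

Realize each redraw with a uniform variable $U$, setting the spin up if $U<p_i^+$. Let $S_r$ be the resulting process, started from the empty set. Let $S_r^0$ use the same randomness with all $p_i^+$ replaced by $1/2$. Since $p_i^+\ge1/2$ everywhere, $S_r\supseteq S^0_r$. Each of the following three events has probability $1-o(1)$ as $k\to\infty$.
\begin{enumerate}
\item $|S^0_r|<a-k$ for all $r\le t$. Indeed, $a-k\ge N/2+k^2$. Hoeffding's inequality and a union bound over the updates bound the failure probability by $Nte^{-2k}$.
\item $S^0_r\supseteq R$ for some $r\le t$. In each interval of length $\ln(2k)$, all spins of $R$ are redrawn with probability at least $1/2$, and they then all end up pointing up with probability $2^{-k}$. There are $\lfloor k2^k/\ln(2k)\rfloor$ independent such trials.
\item No redraw in $R$ before time $t$ has $U\ge1/(1+e^{-2k})$. The failure probability is at most $kte^{-2k}$.
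\end{enumerate}
Whenever $|S|\le a-1$, the spins outside $R$ have $p_i^+=1/2$. On the first event, induction over the updates therefore shows that $S_r$ and $S^0_r$ agree outside $R$, and that $|S_r|\le a-1$ throughout. On the second event, $S_r$ contains $R$ at some time. From then on the spins of $R$ have $p_i^+=1/(1+e^{-2k})$, so on the third event they remain up. Thus $S_t$ is marked with probability $1-o(1)$.

\subsection{Marked sets are hard to find}

Suppose that a sampler makes at most $q_0$ expected queries on each $E_R$, and stop it after $q=\lceil10q_0\rceil$ queries. For large $k$, it outputs a marked set with probability at least $0.6$.

The energy $E_R$ differs from the fixed energy $\beta E_*(S)=-2k\max\{|S|-a,0\}$ only on marked sets. For uniformly random $R$, any fixed $S$ is marked with probability at most
\[
\mu=(a/N)^k\le e^42^{-k}.
\]
For a classical algorithm, comparison with its run on $E_*$ bounds the success probability by $(q+1)\mu$.

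For a quantum algorithm we use the hybrid argument \cite{BBBV}. The final states for $E_R$ and $E_*$ differ in norm by at most twice the sum, over the queries of the run on $E_*$, of the norm of the component that queries a marked set. Each of these norms has mean square at most $\mu$ over $R$. So does the norm of the component of that run that outputs a marked set. By Minkowski's inequality, the success probability is at most $(2q+1)^2\mu$.

Hence $q_0=\Omega(2^k)$ in the classical case and $q_0=\Omega(2^{k/2})$ in the quantum case. Since $2^k=\Theta(t/\log t)$, this proves Theorem~\ref{thm:lower}. \qed

\end{document}
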